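# A Counting Proof of the Convergence of the Block Coordinate Variable Metric Forward-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kurdyka-Łojasiewicz inequality is usually turned into a convergence result by composing the objective with a concave function and summing a recursion between consecutive steps. We show that one can count the steps instead. We consider a coercive, possibly nonconvex objective satisfying this inequality, which is the sum of a Lipschitz differentiable function and a block separable lower semicontinuous function that is continuous on its domain. Chouzenoux, Pesquet and Repetti proved that, for uniformly bounded and uniformly positive definite majorizing metrics and an essentially cyclic rule, the inexact Block Coordinate Variable Metric Forward-Backward iterates have finite length and converge to a critical point. We give a short self-contained proof of this theorem under the same assumptions. Only a few cycles can have their largest step of a given order of magnitude, so the length is bounded by geometric series. The same count gives the convergence rates. As an application, we allow cycles whose lengths grow more slowly than any power of their index.

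## 1 Introduction

This paper concerns the minimization over $\mathbb R^N$ of a coercive function

$$G:=F+R,\qquad R(\boldsymbol x):=\sum_{j=1}^J R_j(\boldsymbol x^{(j)}),\tag{1}$$

where $\boldsymbol x$ is split into blocks $\boldsymbol x^{(j)}\in\mathbb R^{N_j}$, $F$ is differentiable, and each $R_j\colon\mathbb R^{N_j}\to(-\infty,+\infty]$ is proper and lower semicontinuous. No convexity is required.

At iteration $\ell$, the *Block Coordinate Variable Metric Forward-Backward* (BC-VMFB) algorithm selects a block $j_\ell$, a stepsize $\gamma_\ell>0$ and a symmetric positive definite (SPD) matrix $\boldsymbol A_\ell$. It leaves the other blocks unchanged and computes

$$\boldsymbol x_{\ell+1}^{(j_\ell)}\in\operatorname*{Argmin}_{\boldsymbol y}\ R_{j_\ell}(\boldsymbol y)+\big\langle\boldsymbol y,\nabla_{j_\ell}F(\boldsymbol x_\ell)\big\rangle+\frac1{2\gamma_\ell}\|\boldsymbol y-\boldsymbol x_\ell^{(j_\ell)}\|^2_{\boldsymbol A_\ell},\tag{2}$$

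where $\nabla_jF$ is the partial gradient with respect to block $j$ and $\|\boldsymbol y\|_{\boldsymbol A}:=\langle\boldsymbol y,\boldsymbol A\boldsymbol y\rangle^{1/2}$.

For scalar metrics and a cyclic order, convergence under the Kurdyka-Łojasiewicz (KL) inequality was proved in [3]. Chouzenoux, Pesquet and Repetti [5, Theorem 3.1] established it for an inexact version of (2) with majorizing metrics and an *essentially cyclic rule*, under which any $K$ consecutive iterations update every block. Related results cover extrapolation [12, 14], parallel updates [4] and composite penalties [10].

The standard analysis goes back to [1, 2]. It starts from a sufficient decrease property and a subgradient bound. It then applies the tangent inequality to a concave function of the objective gap, which gives a quadratic recursion between consecutive steps. This recursion is linearized by the arithmetic-geometric mean inequality and summed, the delayed term being absorbed. The most condensed version known to us is that of Lewis and Tian [11, Theorem 5.4]. Rates are obtained afterwards by solving a nonlinear recurrence [1, 9].

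In this paper, we prove [5, Theorem 3.1] under its original assumptions, recalled in Section 2, without the concave function and without any recursion. Let $d_m$ be the largest step in the $m$-th cycle of $K$ iterations. Sufficient decrease, the subgradient bound and the KL inequality give at once

$$\sum_{p>m}d_p^2\le C\,d_m^{\sigma}\tag{3}$$

for large $m$, with $\sigma>1$. Among the cycles such that $\eta/2<d_m\le\eta$, consider the first one. All the others appear on the left-hand side of its inequality (3), so there are at most $4C\eta^{\sigma-2}$ of them. These cycles therefore contribute at most $\eta+4C\eta^{\sigma-1}$ to $\sum_m d_m$, a bound which is summable along $\eta=2^{-n}$.

The preliminary estimates are known, and we reprove them in a few lines. The decrease property is that of [5, Lemma 3.1]. The subgradient is read off the last update of each block, as in [4, Proposition 3.7] (see also [14, Proposition 2.6]); this replaces Lemmas 3.3 and 3.4 of [5] and their nested iteration. The fact that (3) implies summability is also known. It is implicit in [1], and Colding and Minicozzi [7, Proposition 2.1] prove an equivalent statement through a decay estimate, a weighted Cauchy-Schwarz inequality and a summation by parts (see also [6, Lemma 6.9], and [8] for a continuous-time analogue). Grouping terms by dyadic size is a classical device in analysis. Our contribution is the first-index count above, which we have not found in the literature on KL methods.

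Section 2 states the assumptions and the algorithm. The complete proof occupies Sections 3.1 and 3.2, and Section 3.3 derives the rates from the same count. Section 4 applies the argument to cycles of unbounded length.

## 2 Optimization Method

### 2.1 Analysis background

**Definition 2.1.** *Let $\psi\colon\mathbb R^N\to(-\infty,+\infty]$ and let $\boldsymbol x\in\operatorname{dom}\psi$. A vector $\boldsymbol t$ is a* Fréchet subgradient *of $\psi$ at $\boldsymbol x$ if*

$$\psi(\boldsymbol y)\ge\psi(\boldsymbol x)+\langle\boldsymbol t,\boldsymbol y-\boldsymbol x\rangle+o(\|\boldsymbol y-\boldsymbol x\|)\quad\text{as }\boldsymbol y\to\boldsymbol x.$$

*The* subdifferential *$\partial\psi(\boldsymbol x)$ is the set of limits of Fréchet subgradients at points $\boldsymbol y_k\to\boldsymbol x$ such that $\psi(\boldsymbol y_k)\to\psi(\boldsymbol x)$. The point $\boldsymbol x$ is* critical *if $\boldsymbol 0\in\partial\psi(\boldsymbol x)$.*

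**Remark 2.1.** A diagonal argument gives the following closedness property [13, Proposition 8.7]. If $\boldsymbol t_k\in\partial\psi(\boldsymbol y_k)$ and $(\boldsymbol y_k,\psi(\boldsymbol y_k),\boldsymbol t_k)\to(\boldsymbol x,\psi(\boldsymbol x),\boldsymbol t)$ with $\boldsymbol x\in\operatorname{dom}\psi$, then $\boldsymbol t\in\partial\psi(\boldsymbol x)$.

### 2.2 Assumptions

The four assumptions below are Assumptions 2.1–2.4 of [5]. We only omit the existence of an affine minorant of each $R_j$, which the proof does not use.

**Assumption 2.1.**

(i) *Each $R_j$ is proper and lower semicontinuous, and its restriction to its domain is continuous.*

(ii) *$F\colon\mathbb R^N\to\mathbb R$ is differentiable and $\nabla F$ is $L$-Lipschitzian on $\operatorname{dom}R$.*

(iii) *$G$ is coercive.*

**Assumption 2.2.** *For every $\xi\in\mathbb R$ and every bounded set $E\subset\mathbb R^N$, there exist $\kappa>0$, $\zeta>0$ and $\theta\in[0,1)$ such that*

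$$(\forall\boldsymbol t\in\partial G(\boldsymbol x))\qquad\|\boldsymbol t\|\ge\kappa|G(\boldsymbol x)-\xi|^\theta\tag{4}$$

*whenever $\boldsymbol x\in E$ and $|G(\boldsymbol x)-\xi|\le\zeta$, with $0^0=0$.*

**Remark 2.2.**

(i) Under Assumption 2.1, $G$ has compact level sets, is bounded from below, and is continuous on $\operatorname{dom}G=\operatorname{dom}R$.

(ii) If $\boldsymbol x\in\operatorname{dom}R$ and $\boldsymbol r^{(j)}\in\partial R_j(\boldsymbol x^{(j)})$ for every $j$, then $(\nabla_jF(\boldsymbol x)+\boldsymbol r^{(j)})_{1\le j\le J}\in\partial G(\boldsymbol x)$. For Fréchet subgradients, add their defining inequalities to the first-order expansion of $F$. The general case follows by taking limits, since the approximating points lie in $\operatorname{dom}R$, where $\nabla F$ is continuous.

(iii) We may take $\zeta\le1$ in Assumption 2.2. Then (4) remains true when $\theta$ is increased, so we may also take $\theta>0$.

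The remaining assumptions bear on the iterates $\boldsymbol x_\ell$, the indices $j_\ell$ and the SPD matrices $\boldsymbol A_\ell$, which may depend on $\boldsymbol x_\ell$.

**Assumption 2.3.**

(i) *For every $\ell\in\mathbb N$ and every $\boldsymbol x\in\operatorname{dom}R$ that differs from $\boldsymbol x_\ell$ only in block $j_\ell$,*

$$F(\boldsymbol x)\le F(\boldsymbol x_\ell)+\big\langle\boldsymbol x^{(j_\ell)}-\boldsymbol x_\ell^{(j_\ell)},\nabla_{j_\ell}F(\boldsymbol x_\ell)\big\rangle+\tfrac12\|\boldsymbol x^{(j_\ell)}-\boldsymbol x_\ell^{(j_\ell)}\|_{\boldsymbol A_\ell}^2.$$

(ii) *There exist $\underline\nu,\overline\nu>0$ such that $\underline\nu\,\mathbf I\preceq\boldsymbol A_\ell\preceq\overline\nu\,\mathbf I$ for every $\ell\in\mathbb N$.*

**Assumption 2.4.** *There exists an integer $K\ge J$ such that $\{j_\ell,\dots,j_{\ell+K-1}\}=\{1,\dots,J\}$ for every $\ell\in\mathbb N$.*

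### 2.3 Inexact BC-VMFB algorithm

Fix $\alpha>1/2$, $\beta>0$ and $\boldsymbol x_0\in\operatorname{dom}R$. At iteration $\ell$, the algorithm of [5] selects $j_\ell\in\{1,\dots,J\}$, and finds $\boldsymbol x_{\ell+1}$ and $\boldsymbol r_{\ell+1}\in\partial R_{j_\ell}(\boldsymbol x_{\ell+1}^{(j_\ell)})$ such that, with $\boldsymbol u_\ell:=\boldsymbol x_{\ell+1}^{(j_\ell)}-\boldsymbol x_\ell^{(j_\ell)}$,

$$R_{j_\ell}(\boldsymbol x_{\ell+1}^{(j_\ell)})+\langle\boldsymbol u_\ell,\nabla_{j_\ell}F(\boldsymbol x_\ell)\rangle+\alpha\|\boldsymbol u_\ell\|_{\boldsymbol A_\ell}^2\le R_{j_\ell}(\boldsymbol x_\ell^{(j_\ell)}),\tag{5a}$$

$$\|\nabla_{j_\ell}F(\boldsymbol x_\ell)+\boldsymbol r_{\ell+1}\|\le\beta\|\boldsymbol u_\ell\|_{\boldsymbol A_\ell},\tag{5b}$$

$$\boldsymbol x_{\ell+1}^{(j)}=\boldsymbol x_\ell^{(j)}\quad\text{for }j\ne j_\ell.\tag{5c}$$

By (5a) and (5c), all iterates lie in $\operatorname{dom}R$ and $\|\boldsymbol u_\ell\|=\|\boldsymbol x_{\ell+1}-\boldsymbol x_\ell\|$. For suitable stepsizes, the exact iteration (2) is a special case [5, Remark 2.5].

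## 3 Convergence Analysis

### 3.1 Descent properties

Let $(\boldsymbol x_\ell)_{\ell\in\mathbb N}$ be generated by Algorithm (5). We call the iterations $mK,\dots,(m+1)K-1$ the *$m$-th cycle*, and set

$$d_m:=\max_{mK\le\ell<(m+1)K}\|\boldsymbol x_{\ell+1}-\boldsymbol x_\ell\|,\qquad a:=\underline\nu\big(\alpha-\tfrac12\big),\qquad b:=\sqrt J\big(L+\beta\sqrt{\overline\nu}\big).$$

**Lemma 3.1.** *Under Assumptions 2.1 and 2.3, $(G(\boldsymbol x_\ell))_{\ell\in\mathbb N}$ is nonincreasing and has a finite limit $\xi$. Moreover,*

$$(\forall m\in\mathbb N)\qquad a\sum_{p\ge m}d_p^2\le G(\boldsymbol x_{mK})-\xi.$$

*Proof.* Add (5a) to Assumption 2.3(i) written at $\boldsymbol x=\boldsymbol x_{\ell+1}$. The scalar products cancel, and we obtain

$$G(\boldsymbol x_\ell)-G(\boldsymbol x_{\ell+1})\ge\big(\alpha-\tfrac12\big)\|\boldsymbol u_\ell\|_{\boldsymbol A_\ell}^2\ge a\|\boldsymbol x_{\ell+1}-\boldsymbol x_\ell\|^2.$$

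Since $G$ is bounded from below, the limit $\xi$ is finite. Sum over $\ell\ge mK$ and keep the largest term of each cycle. $\square$

**Lemma 3.2.** *Under Assumptions 2.1, 2.3 and 2.4, for every $m\in\mathbb N$ there exists $\boldsymbol t_m\in\partial G(\boldsymbol x_{(m+1)K})$ such that $\|\boldsymbol t_m\|\le bKd_m$.*

*Proof.* Set $\boldsymbol y=\boldsymbol x_{(m+1)K}$. Given $j$, let $k$ be the last iteration of the $m$-th cycle that updates block $j$. Then $\boldsymbol y^{(j)}=\boldsymbol x_{k+1}^{(j)}$, so $\boldsymbol r_{k+1}\in\partial R_j(\boldsymbol y^{(j)})$. Set $\boldsymbol t_m^{(j)}=\nabla_jF(\boldsymbol y)+\boldsymbol r_{k+1}$. Assumption 2.1(ii) and (5b) give

$$\|\boldsymbol t_m^{(j)}\|\le L\|\boldsymbol y-\boldsymbol x_k\|+\beta\sqrt{\overline\nu}\,\|\boldsymbol u_k\|\le\big(L+\beta\sqrt{\overline\nu}\big)Kd_m.$$

By Remark 2.2(ii), the vector $\boldsymbol t_m=(\boldsymbol t_m^{(j)})_{1\le j\le J}$ belongs to $\partial G(\boldsymbol y)$. $\square$

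### 3.2 Convergence theorem

The count applies to any nonnegative sequence.

**Lemma 3.3.** *Let $C>0$ and $\sigma>1$, and let $(d_m)_{m\ge m^*}$ be a nonnegative sequence satisfying (3) for every $m\ge m^*$. Then, for every $\eta>0$,*

$$\operatorname{card}\{m\ge m^*:\ \eta/2<d_m\le\eta\}\le1+4C\eta^{\sigma-2}.\tag{6}$$

*In particular, $\sum_m d_m<+\infty$.*

*Proof.* Suppose that the set $I$ in (6) is nonempty, and let $m$ be its smallest element. Every other $p\in I$ satisfies $p>m$ and $d_p>\eta/2$. Hence

$$(\operatorname{card}I-1)\,\frac{\eta^2}{4}\le\sum_{p>m}d_p^2\le Cd_m^\sigma\le C\eta^\sigma,$$

which is (6). By (3) at $m^*$, the sequence has an upper bound $\eta_0>0$. Set $\eta_n=2^{-n}\eta_0$. Each nonzero term lies in one of the intervals $(\eta_n/2,\eta_n]$, so

$$\sum_{m\ge m^*}d_m\le\sum_{n\ge0}\big(\eta_n+4C\eta_n^{\sigma-1}\big)<+\infty.\qquad\square$$

We can now prove the theorem of Chouzenoux, Pesquet and Repetti.

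**Theorem 3.1.** *Let $(\boldsymbol x_\ell)_{\ell\in\mathbb N}$ be generated by Algorithm (5), and suppose that Assumptions 2.1–2.4 hold. Then:*

(i) *$(\boldsymbol x_\ell)_{\ell\in\mathbb N}$ converges to a critical point $\widehat{\boldsymbol x}$ of $G$;*

(ii) *$\sum_{\ell=0}^{+\infty}\|\boldsymbol x_{\ell+1}-\boldsymbol x_\ell\|<+\infty$;*

(iii) *$(G(\boldsymbol x_\ell))_{\ell\in\mathbb N}$ is nonincreasing and converges to $G(\widehat{\boldsymbol x})$.*

*Proof.* By Lemma 3.1, the iterates lie in the compact set $E=\{\boldsymbol x:G(\boldsymbol x)\le G(\boldsymbol x_0)\}$ and $G(\boldsymbol x_\ell)\downarrow\xi$. Apply Assumption 2.2 to $\xi$ and $E$, with $\theta\in(0,1)$. For every $m$ beyond some $m^*$, Lemma 3.1, inequality (4) and Lemma 3.2 give, in this order,

$$a\sum_{p>m}d_p^2\ \le\ G(\boldsymbol x_{(m+1)K})-\xi\ \le\ \Big(\frac{\|\boldsymbol t_m\|}{\kappa}\Big)^{1/\theta}\le\ \Big(\frac{bKd_m}{\kappa}\Big)^{1/\theta}.\tag{7}$$

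This is (3) with $\sigma=1/\theta>1$ and $C=a^{-1}(bK/\kappa)^\sigma$. By Lemma 3.3,

$$\sum_\ell\|\boldsymbol x_{\ell+1}-\boldsymbol x_\ell\|\le K\sum_md_m<+\infty,$$

which is (ii). The iterates thus converge to some $\widehat{\boldsymbol x}\in E$. Since $G$ is continuous on $E$, we have $\xi=G(\widehat{\boldsymbol x})$, which gives (iii). Finally, $\|\boldsymbol t_m\|\le bKd_m\to0$, so $\boldsymbol 0\in\partial G(\widehat{\boldsymbol x})$ by Remark 2.1. This proves (i). $\square$

**Remark 3.1.** The count does not depend on the power form of (4). Let $\varphi\colon[0,\zeta]\to[0,+\infty)$ be continuous and concave, with $\varphi(0)=0$ and a positive derivative on $(0,\zeta)$. Suppose that, instead of Assumption 2.2, we have

$$\varphi'(G(\boldsymbol x_\ell)-\xi)\,\|\boldsymbol t\|\ge1\qquad\text{for every }\boldsymbol t\in\partial G(\boldsymbol x_\ell)$$

and every large $\ell$ such that $G(\boldsymbol x_\ell)>\xi$. This is the form in which the general KL property is used in [3].

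Let $h(\eta)$ be the length of the interval $\{s\in(0,\zeta):bK\eta\,\varphi'(s)\ge1\}$. Since $\varphi'$ is nonincreasing, $d_m\le\eta$ implies $G(\boldsymbol x_{(m+1)K})-\xi\le h(\eta)$ for large $m$. The proof of Lemma 3.3 then applies with $h(\eta)/a$ in place of $C\eta^\sigma$, because

$$\sum_{n\ge0}\frac{h(\eta_n)}{\eta_n}=\int_0^\zeta\sum_{n:\ \eta_n^{-1}\le bK\varphi'(s)}\eta_n^{-1}\,\mathrm ds\le2bK\varphi(\zeta)<+\infty.$$

The conclusions of Theorem 3.1 therefore still hold.

### 3.3 Convergence rate

Inequality (6) also bounds the waiting time before a short cycle occurs. This gives the rates directly.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $\theta$ be an exponent provided by Assumption 2.2 for $\xi=G(\widehat{\boldsymbol x})$ and a bounded set containing the iterates.*

(i) *If $\theta\in(\frac12,1)$, then $\|\boldsymbol x_\ell-\widehat{\boldsymbol x}\|=O\big(\ell^{-\frac{1-\theta}{2\theta-1}}\big)$ and $G(\boldsymbol x_\ell)-G(\widehat{\boldsymbol x})=O\big(\ell^{-\frac1{2\theta-1}}\big)$.*

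(ii) *If $\theta\in(0,\frac12]$, then both quantities are $O(\tau^\ell)$ for some $\tau\in(0,1)$.*

(iii) *If $\theta=0$, then $(\boldsymbol x_\ell)_{\ell\in\mathbb N}$ is eventually constant.*

*Proof.* In case (ii), we may take $\theta=1/2$ by Remark 2.2(iii). Thus $\sigma=1/\theta\in(1,2]$ in cases (i) and (ii). By (6), the number of indices $m\ge m^*$ such that $d_m>\eta_n$ is at most

$$M_n:=\sum_{i=0}^{n-1}\big(1+4C\eta_i^{\sigma-2}\big),$$

which is $O(\eta_n^{\sigma-2})$ if $\sigma<2$ and $O(n)$ if $\sigma=2$. Hence $d_m\le\eta_n$ for some $m\in[m^*,m^*+M_n]$.

Let $\ell\ge(m^*+M_n+1)K$. Then (7) gives $G(\boldsymbol x_\ell)-\xi\le aC\eta_n^\sigma$. Bounding the terms $d_p>\eta_n$ by $d_p^2/\eta_n$ and using (6) for the others, we also get

$$\|\boldsymbol x_\ell-\widehat{\boldsymbol x}\|\le K\sum_{p>m}d_p\le KC\eta_n^{\sigma-1}+K\sum_{i\ge n}\big(\eta_i+4C\eta_i^{\sigma-1}\big)=O(\eta_n^{\sigma-1}).$$

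For large $\ell$, choose the largest admissible $n$, so that $\ell<(m^*+M_{n+1}+1)K$. Then $\eta_n=O(\ell^{-1/(2-\sigma)})$ if $\sigma<2$, and $\eta_n=O(\tau^\ell)$ for some $\tau\in(0,1)$ if $\sigma=2$. This proves (i) and (ii).

Let now $\theta=0$. For large $m$ we have $\|\boldsymbol t_m\|<\kappa$, so (4) forces $G(\boldsymbol x_{(m+1)K})=\xi$. Lemma 3.1 then gives $d_p=0$ for every $p>m$. $\square$

**Remark 3.2.** These are the rates of [5, Theorem 3.2], except that the exponent $\frac1{2\theta-1}$ in (i) is larger than the exponent $\frac{1-\theta}{\theta(2\theta-1)}$ stated there. The larger exponent is known for abstract descent methods [9].

## 4 Application

The count never compares a cycle with the next one, and it tolerates cycles of slowly growing length.

**Assumption 4.1.** *There exist integers $0=\ell_0<\ell_1<\cdots$ such that $K_m:=\ell_{m+1}-\ell_m=O(m^\rho)$ for every $\rho>0$, and such that, for every large $m$, the iterations $\ell_m,\dots,\ell_{m+1}-1$ update every block.*

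**Proposition 4.1.** *The conclusions of Theorem 3.1 hold under Assumptions 2.1–2.3 and 4.1.*

*Proof.* Define $d_m$ from these new cycles. The proofs of Lemmas 3.1 and 3.2 apply with $\ell_m$ in place of $mK$ and $K_m$ in place of $K$, the second one for large $m$. As in (7), we get for large $m$

$$a\sum_{p>m}d_p^2\le(bK_md_m/\kappa)^{1/\theta}.\tag{8}$$

Since $\sum_p d_p^2<+\infty$, there is an index $q\in[m/2,m)$ with $d_q=O(m^{-1/2})$, hence with $K_qd_q=O(m^{-1/4})$. Writing (8) at $q$ gives $d_m=O(m^{-1/8})$.

Choose $\varepsilon\in(0,1)$ such that $\sigma:=(1-\varepsilon)/\theta>1+\varepsilon$. The sequence $(K_md_m^\varepsilon)_m$ is bounded, so $K_md_m=O(d_m^{1-\varepsilon})$. Thus (8) implies (3) for some $C$ and all $m$ beyond some $m^*$. By (6),

$$\sum_{m\ge m^*}d_m^{1-\varepsilon}\le\sum_{n\ge0}\big(\eta_n^{1-\varepsilon}+4C\eta_n^{\sigma-1-\varepsilon}\big)<+\infty.$$

Hence $\sum_mK_md_m<+\infty$. The iterates have finite length and $\boldsymbol t_m\to\boldsymbol 0$, and we conclude as in Theorem 3.1. $\square$

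**Corollary 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and that the indices are random, with $\mathsf P(j_\ell=j\mid j_0,\dots,j_{\ell-1})\ge\omega>0$ for all $\ell$ and $j$. If (5) and Assumption 2.3 hold almost surely, then so do the conclusions of Theorem 3.1.*

*Proof.* Take $K_m=\lceil2\omega^{-1}\log(m+2)\rceil$. The $m$-th cycle misses some block with probability at most $J(1-\omega)^{K_m}\le J(m+2)^{-2}$. By the Borel-Cantelli lemma, Assumption 4.1 holds almost surely. $\square$

Almost sure finite length for a randomized block proximal linearized method was obtained in [15] by a probabilistic argument. Here it follows from a deterministic statement about each path.
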